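# Tight Time Bounds for Finding Real-Weighted Graphs with Explicitly Listed Additive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden graph with $n$ vertices, at most $m$ edges and arbitrary real weights can be found in polynomial time with an optimal number $O(\frac{m\log n}{\log m})$ of additive queries (Choi, 2013). We determine how small the running time can be when each query is submitted as a list of vertices.

We prove that every randomized adaptive algorithm must submit lists of total length $\Omega(n\sqrt m)$, even if all weights are 1 and the number of queries is unrestricted. We then construct a randomized algorithm for arbitrary real weights that uses the optimal number of queries and runs in time $O(n\sqrt m)$ on a unit-cost real RAM. Its main component is a query-optimal algorithm for coin weighing with arbitrary real weights that runs in time $O(n)$. In the same model, we obtain tight time bounds for finding the Fourier coefficients of 2-bounded pseudo-Boolean functions.

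**Keywords:** graph finding, coin weighing, time complexity, lower bounds, Fourier coefficients

## 1. Introduction

**Graph finding.** An *additive query* to a weighted graph names a set of vertices and returns the total weight of the edges inside it. A *cross-additive query* names two disjoint sets and returns the total weight of the edges between them. Three additive queries simulate a cross-additive one.

The number of queries needed to find a graph is well understood. After work on unweighted graphs (Grebinski and Kucherov, 2000), the optimal bound $O(\frac{m\log n}{\log m})$ for weighted graphs was proved non-constructively by Choi and Kim (2010) and, for all real weights, by Bshouty and Mazzawi (2011). Kim (2012) attained it in polynomial time for weights bounded above and below in absolute value. Choi (2013) removed that restriction, without specifying the degree of the polynomial.

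We ask how far the running time can be reduced. The *size* of a query is the number of vertices that it names. Throughout, a query is submitted as a list, so the running time is at least the total size of the queries. Our algorithms run on a RAM in which real arithmetic, comparisons and uniform choices from a range of polynomial length take unit time.

Related costs have been studied for genome sequencing. Tettelin et al. (1999) reduce the number of pipetting operations, and Grebinski and Kucherov (1998) bound the size of each query when the graph is a Hamiltonian cycle. With a bound on each query, lower bounds follow from the need to cover the pairs of vertices. For total size this argument gives only $\Omega(n)$, since one query covers all pairs.

**Problem 1 (Graph finding)** Input: $n$, $m$, and query access to a graph on $[n]$ with at most $m$ edges, whose weights are non-zero reals. Output: its edges and their weights.

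**Theorem 1** *Let $1\le m\le\frac12\binom n2$. Suppose that the additive or cross-additive queries of a randomized adaptive algorithm always have total size at most $n\sqrt m/20$. Then it finds a uniformly random graph on $[n]$ with $m$ edges of weight 1 with probability at most $e^{-0.45m}<2/3$.*

This bound can be attained with no loss in the order of the number of queries.

**Theorem 2** *For $2\le m\le\binom n2$, a randomized adaptive algorithm solves Problem 1 with probability $1-O(m^{-1/2})$, using $O(\frac{m\log n}{\log m})$ cross-additive queries and $O(n\sqrt m)$ time.*

Thus the time complexity of Problem 1 in this model is $\Theta(n\sqrt m)$, at every density and for both types of queries.

**Coin weighing.** A spring scale returns the total weight of any set of coins. Authentic coins weigh 0, and the others are *counterfeits*.

Sparse recovery with expanders finds $m$ counterfeits among $n$ coins in nearly linear time, but uses $O(m\log\frac nm)$ weighings (Indyk and Ružić, 2008). The known query-optimal methods weigh the same coins many times. The search matrices of Choi (2013) are dense, so with $m$ counterfeits his first splitting step already has total size of order $mn$. For 0/1 weights and $m=n^\theta$, the efficient non-adaptive scheme of Hahn-Klimroth et al. (2023) weighs a typical coin polynomially many times. We show that a constant number of times per coin, on average, is enough.

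**Problem 2 (Coin weighing)** Input: $m$, and $n$ coins of which at most $m$ have non-zero real weights. Output: these coins and their weights.

**Theorem 3** *For $2\le m\le n$, a randomized adaptive algorithm solves Problem 2 with probability $1-O(m^{-2})$, using $O(\frac{m\log n}{\log m})$ weighings and $O(n)$ time.*

To our knowledge, no earlier query-optimal algorithm for Problem 2 runs in linear time. The constants in our upper bounds are very large, and we have not tried to reduce them.

**Fourier coefficients.** A function $f:\{0,1\}^n\to\mathbb R$ is *2-bounded* if it is a polynomial of degree at most 2. Choi (2013) finds its Fourier coefficients with an optimal number of evaluations, by a reduction of Choi and Kim (2010) to the two problems above. Our bounds carry over.

**Corollary 4** *Let $4\le m\le\binom n2$, and let evaluation points be submitted as lists of their ones. A 2-bounded function with at most $m$ non-zero Fourier coefficients can be found with probability $1-O(m^{-1/2})$ using $O(\frac{m\log n}{\log m})$ evaluations and $O(n\sqrt m)$ time. Success probability $2/3$ requires $\Omega(n\sqrt m)$ time.*

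Section 2 collects tools, and Section 3 proves the lower bounds. Sections 4 and 5 give the algorithms for coins and graphs.

## 2. Preliminaries

We write $w(S)$ for the weight of a set $S$ of coins and $\log$ for $\log_2$. An algorithm that exceeds its stated bounds is stopped, and this counts as an error. In the upper bounds we may assume that $m$ exceeds a large constant.

We use two standard inequalities.

- *Chernoff's bound* (Hoeffding, 1963). If $Z$ is binomial or hypergeometric with mean at most $\mu$, then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$.
- *Bounded differences* (McDiarmid, 1989). If $Z$ is a function of independent variables and changes by at most $c_i$ with the $i$th of them, then $\Pr[Z\ge \mathrm EZ+\lambda]\le\exp(-2\lambda^2/\sum c_i^2)$.

### 2.1. A Search Matrix

The following construction goes back to Lindström (1971). The Fourier decoding follows Bshouty (2009).

**Lemma 5** *Let $P\ge2$ be a power of two. There are vectors $z_{a,x}\in\{0,1\}^{4P^2}$, for $a\in[P^2]$ and $0\le x\le P$, with $z_{a,0}=0$, such that every sequence $(x_a)$ can be recovered from $\sum_a z_{a,x_a}$. Construction and recovery take time polynomial in $P$.*

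**Proof** Let $\nu=2\log P+2$, and index the coordinates by $\xi\in\{0,1\}^\nu$. Identify the indices $a$ with distinct subsets of $[\nu]$ of size at least $\nu/2$. There are at least $P$ strings of even weight in $\{0,1\}^a$. Let $z_{a,x}(\xi)=1$ exactly when the restriction of $\xi$ to $a$ is among the first $x$ of them.

The Fourier coefficient of $z_{a,x}$ is $x2^{-|a|}$ at $a$, and 0 at every set not contained in $a$. So we may take the sets $a$ in non-increasing order of size, read $x_a$ from the coefficient at $a$, and subtract $z_{a,x_a}$. ■

### 2.2. Hashing and Contraction

**Lemma 6** *Let $X$ be a fixed set, let $v\notin X$, and let $h_1,\dots,h_{16}$ be independent uniformly random maps from $X\cup\{v\}$ to $64t$ buckets.*

*(a) If $|X|\le t$, the following holds with probability at least $1-t^{-3}$. For every non-empty $Y\subseteq X$ there is an $i$ such that, under $h_i$, more than half of the elements of $Y$ share their bucket with no other element of $Y\cup\{v\}$.*

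*(b) If $|X|>t$ and the elements of $X$ have fixed non-zero weights, then with probability at least $1-e^{-t/24}$, at least $t/2$ buckets of $h_1$ other than $h_1(v)$ have non-zero weight.*

For coins, we take $v$ to be a dummy element. The next lemma lets us assume that $n\le m^5$.

**Lemma 7** *Suppose that Problem 1 or 2 can be solved for $n\le m^5$ with error probability $\eta\le1/2$, $O(m)$ queries and time $O(n\tau)$, where $\tau=\tau(m)\ge1$. Then it can be solved for all $n$ with error probability $O(\eta+m^{-2})$, $O(\frac{m\log n}{\log m})$ queries and time $O(n\tau)$.*

Both lemmas are proved in Appendix A.

## 3. Lower Bounds

An adaptive algorithm may learn where the edges are concentrated, and then ask small queries with informative answers. We handle this by revealing the new edges in any query that contains unusually many of them. Such edges are cheap to describe, while a random graph has no short description.

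**Lemma 8** *Let $1\le m\le N/2$ and $\theta=2m/N$. A deterministic adaptive algorithm queries sets $T\subseteq[N]$ and receives $|T\cap X|$, where $X$ is a hidden $m$-subset of $[N]$. Suppose that, for every $X$, the product of $1+4e\theta|T|$ over its queries is at most $W$. Then it outputs $X$ for at most a $W2^{-m}$ fraction of the sets $X$.*

**Proof** We refine the answers, keeping a set $K\subseteq X$ that is initially empty. For a query $T$, let $\lambda=2e\theta|T|$ and $Y=(T\cap X)\setminus K$. If $|Y|\le\lambda$, the refined answer is the number $|Y|$. Otherwise it is the set $Y$, which is then added to $K$. The refined answers determine the original ones.

Give mass 1 to each numerical answer and mass $\theta^{|Y|}$ to each set answer. The possible answers to $T$ have total mass at most
$$1+\lambda+\sum_{a>\lambda}\binom{|T|}{a}\theta^a\le1+\lambda+\sum_{a>\lambda}\Big(\frac{\lambda}{2a}\Big)^a\le1+\lambda+\sum_{a\ge1}\frac{\lambda}{2^a}=1+2\lambda .$$
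Now run the algorithm with random refined answers. Choose each with probability equal to its mass divided by $1+2\lambda$, and halt with the remaining probability. The refined transcript of a given $X$ appears with probability at least $\theta^{|K|}/W\ge\theta^m/W$.

Distinct sets that are output correctly have distinct transcripts. So their number is at most $W\theta^{-m}\le W2^{-m}\binom Nm$. ■

**Proof of Theorem 1** By averaging, we may fix the random choices. Let $N=\binom n2$. A query of size $s$ counts the edges in a set $T$ of pairs with $|T|/N\le s^2/n^2$. Since $\ln(1+x)\le\sqrt x$,
$$\ln(1+4e\theta|T|)\le\sqrt{8em}\;s/n .$$
Summing over the queries, we may take $\ln W=\sqrt{8e}\,m/20<0.24m$. Then $W2^{-m}\le e^{-0.45m}$. ■

Theorem 1 charges for every vertex of every query. One might instead charge only for the *changes* from one query to the next, starting from the empty query. Even then, nearly linear time is incompatible with an optimal number of queries.

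**Proposition 9** *Fix $C\ge1$. An algorithm that finds every unweighted perfect matching on $n$ vertices with probability $2/3$ and at most $Cn$ queries must, in the worst case, insert or delete vertices $\Omega(n^{1+1/(2C)})$ times.*

**Proof** One change alters the answer by at most 1. With the random choices fixed, $Q=\lfloor Cn\rfloor$ queries and at most $E$ changes therefore allow at most $2^Q\binom{E+Q}{Q}\le(2e(1+E/Q))^Q$ answer sequences. This must be at least two thirds of the number of perfect matchings, which is at least $(n/2e)^{n/2}$. ■

## 4. Coin Weighing Algorithm

### 4.1. Algorithm Overview and Main Ideas

Call a counterfeit *lone* if it is the only one in its set. Hashing reduces coin weighing to the following task.

**Lemma 10** *Fix $c\ge1$. Suppose that $q$ disjoint, possibly empty, sets of at most $s\le q^c$ coins each contain at most $q$ counterfeits in total. The procedure LOCATE below uses $O(q)$ weighings and $O(qs)$ time, and returns only counterfeits, with their weights. With probability $1-e^{-\Omega(\sqrt q)}$, it misses at most $q/4$ lone counterfeits.*

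Binary search meets the time bound but uses $q\log s$ weighings. Lemma 5 can shrink every set by a factor $P$ with $O(q)$ weighings, but it weighs a coin up to $4P^2$ times. This is affordable only after the sets have already shrunk by a power of $P$. So we let $P$ grow doubly exponentially, as in the adaptive sparse recovery of Indyk et al. (2011). That gives $\Theta(\log\log s)$ stages of $\Theta(q)$ weighings each, which is still too many.

**Sharing weighings between stages.** We run all stages at once, on different batches of sets, and put their coins on the scale together. The most advanced stage treats the others as noise. We decode it, subtract its contribution, and continue downwards. This is the principle of superposition coding (Cover, 1972).

**Real weights.** We group the sets so that the weights in a group are all distinct or all equal. In the first case, the weight of a lone counterfeit identifies its set, and no stages are needed. In the second case we may assume that the common weight is 1. A set of weight 1 may still hide counterfeits of weights $\omega$ and $1-\omega$, with $\omega$ arbitrarily large. The decoder must therefore tolerate some unbounded errors.

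Let $\delta=10^{-3}$. For a power of two $P\ge4$, let $D$ be the $P^2\times P^3$ incidence matrix between the points of $\mathbb F_P^2$ and the graphs of polynomials of degree at most 2 (Kautz and Singleton, 1964).

**Lemma 11** *Let $M$ be a uniformly random $1024P^3\times P^3$ matrix of zeros and ones. With probability at least $1-e^{-P^3}$, the following holds for every $y\in\{0,\dots,P^2\}^{P^3}$ and every real vector $r$. If at most a $\delta$ fraction of the entries of $r$ exceed $\delta\sqrt P$ in absolute value, then $y$ can be computed from $Dy$ and $My+r$ in time polynomial in $P$.*

**Proof** See Appendix B. The first part is the linear programming decoder of Dwork et al. (2007), and $Dy$ removes its remaining errors. ■

### 4.2. Algorithm Description

Let $p_1=2^{11}$ and $p_{j+1}=p_j^{12}$, and let $\Gamma\ge192$ be a sufficiently large absolute constant. Round $s$ up to a power of two. If $\min(q,s)<p_1^\Gamma$, then $s=O(1)$ and we weigh every coin. Otherwise, let $J$ be the largest index with $p_J^\Gamma\le\min(q,s)$, and put $p=p_J$ and $u=p^6$. By the maximality of $J$, we have $\log s=O(\log p)$.

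Pad every set to $s$ coins with dummies, which are omitted from weighings, and shuffle each set uniformly and independently. For each set we keep an interval of its list, called its *target*, which is initially the whole list. *Cutting* a target into $P$ parts divides it into equal intervals, or into single coins and empty parts if it is shorter than $P$. A *discarded* target is treated as empty.

**Procedure LOCATE**

1. Weigh every set and drop those of weight 0. Divide the others into chunks of $u^3$ sets, the last possibly smaller. Sort each chunk by weight.
2. From each chunk, remove groups of $u$ sets of equal weight as long as possible. Run EQUAL on each group.
3. While a chunk has at least $u^2$ sets left, remove the first $u^2$ and deal them cyclically into $u$ groups. Each weight now occurs fewer than $u$ times in the chunk, so each group has distinct weights. Run DISTINCT on each group.
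4. Weigh the single coin left in each surviving target of a group, and return it if its weight is non-zero.

Different groups use independent random choices.

**Procedure DISTINCT.** Let $R=\lceil\log s/\log u\rceil=O(1)$, and let $P$ be the least power of two with $P\ge400Ru$. Repeat the following $R$ times.

1. Cut each target into $P$ parts. Assign its parts to $P$ common weighings by an independent uniform cyclic shift, and perform these weighings.
2. Whenever an answer equals the weight of a target, weigh that target's part in this weighing by itself.
3. Replace each target by a part confirmed to have the same weight, or discard it if there is none.

**Block steps.** Procedure EQUAL is built from the following operation. A *block* of stage $j$ consists of $P^5$ targets, where $P=p_j$. It is divided into $P^3$ *packs* of $P^2$ targets.

Cut every target into $P$ parts. For each coordinate $\xi$ of Lemma 5 and each pack $k$, let $U_{\xi,k}$ be the union, over the targets $a$ of that pack, of the parts $x$ with $z_{a,x}(\xi)=1$. Put $y^\xi=(w(U_{\xi,k}))_k$.

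For fixed $\xi$ the sets $U_{\xi,k}$ are disjoint. So every entry of $Dy^\xi$ or $M_jy^\xi$ is the weight of a set of coins, where $M_j$ is the matrix of Lemma 11 drawn for $P=p_j$. The sets for $Dy^\xi$ are *private*. The $1024P^3$ sets for $M_jy^\xi$ form a *frame*.

Once all $y^\xi$ are known, we apply the decoder of Lemma 5 to each pack. Target $a$ is replaced by its part $x_a$, or discarded if $x_a=0$. Decoders are always stopped at their time bounds, and invalid outputs are replaced by 0.

A *batch* is a row of $p^5$ slots, each holding a target. At stage $j$ it is divided into consecutive blocks. Listing their frames in order gives $4096p^5$ *shared sets*, a number that does not depend on $j$. Position $i$ of this list is said to lie over slot $\lceil i/4096\rceil$. Thus the shared sets of a block lie over its own slots. A frame of stage $j$ lies over $p_j^3/4$ consecutive slots, and this range is a union of block ranges of each lower stage.

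**Procedure EQUAL.** Divide all answers by the common weight.

1. Draw $M_1,\dots,M_J$. Assign the $u$ targets uniformly at random to the slots of $p$ batches.
2. Cut each target into $p_1^{16}$ parts and weigh them. Keep a part of weight 1, or discard the target if there is none.
3. Run $p+J-1$ epochs, with batch $\beta$ at stage $j\in[J]$ in epoch $\beta+j-1$. An epoch consists of 176 repetitions of (a)–(c), followed by (d).
   - (a) Weigh the private sets of all active blocks. For each position $i$, weigh the union of the $i$th shared sets of all active batches.
   - (b) Go through the stages from highest to lowest. For each frame, compute $y^\xi$ by Lemma 11 and subtract $M_jy^\xi$ from the answers.
   - (c) Update the targets by Lemma 5.
   - (d) *Audit* each block of stage $j$ by weighing $p_j$ independent uniformly random subfamilies of its surviving targets. If some answer differs from the number of targets weighed, discard the whole block.
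4. Continue with block steps for $P=p$, now weighing the sets $U_{\xi,k}$ directly, until each target has at most one coin.

Since $p_j^{16+176}=p_{j+1}^{16}$, a surviving target enters stage $j$ with $s/p_j^{16}$ coins.

### 4.3. Analysis

**Error bound.** We first consider a single group.

**Lemma 12** *In a group with at most $20u$ counterfeits, the expected number of lone counterfeits missed is at most $u/20$.*

**Proof** In each repetition of DISTINCT, a lone counterfeit shares its weighing with another counterfeit with probability at most $20u/P\le1/(20R)$. If it does not, its part is kept. This proves the claim for DISTINCT.

For EQUAL, call a target *tame* if it contains no counterfeit, or exactly one and that of weight 1. A tame target stays tame, whatever the decoders do. We bound the two ways in which a target can enter a stage without being tame.

*Unseparated counterfeits.* Call a set *$j$-crowded* if cutting its whole list into $p_j^{16}$ parts leaves two counterfeits in one part. For a set with $k$ counterfeits, this has probability at most $\min(1,k^2p_j^{-16})\le kp_j^{-8}$. By Markov's inequality, except with probability $\sum_j20/p_j\le40/p_1$, at most $up_j^{-7}$ sets are $j$-crowded for every $j$. Fix shuffles with this property, and matrices $M_j$ that satisfy the conclusion of Lemma 11.

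*Fooled audits.* An audit is *fooled* if it passes although some surviving target has weight other than 1. Given the past, this has probability at most $2^{-p_j}\le p_{j+1}^{-7}$ at stage $j$. By raising extra flags at random, we can give each audit a flag that is raised whenever it is fooled, and with conditional probability exactly $p_{j+1}^{-7}$. These flags are independent of each other and of the assignment to slots.

Call a block of stage $j$ *suspect* if it holds a $j$-crowded set, or if $j>1$ and it contains a flagged block of stage $j-1$. All targets of a block that is not suspect are tame. Indeed, each has at most one counterfeit, and step 2 or the preceding audit ensures that each surviving one has weight 1. A given block is suspect with probability at most $2p_j^{-2}$.

*Noise from lower stages.* Call a frame of stage $j$ *jammed* if more than a $\delta$ fraction of its positions are also used, in the same epoch, by suspect blocks of lower stages. Let $L=p_j^3/4$ be its number of slots.

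For $i<j$, consider these $L$ slots in the batch at stage $i$. The number of $i$-crowded sets there is hypergeometric, and the number of flagged blocks of stage $i-1$ is binomial. Both have mean at most $Lp_i^{-7}$, and $Lp_i^{-7}\ge p_j$. So, except with probability $2e^{-p_j/3}$, there are at most $4Lp_i^{-7}$ suspect blocks of stage $i$ there. They cover at most $4Lp_i^{-2}$ slots.

As $\sum_i4p_i^{-2}<\delta$, the frame is jammed with probability at most $2je^{-p_j/3}$. Call a block *good* if it is not suspect and none of its $4p_j^2$ frames is jammed. A given block of stage $j$ fails to be good with probability at most $3p_j^{-2}$.

*Decoding.* Suppose that a block of stage $j$ is good, and so are all blocks of higher stages that use its positions in the same epoch. We show by downward induction on $j$ that it is decoded correctly throughout the epoch.

The higher stages are subtracted exactly, so each frame is left with $M_jy^\xi+r$, where $r$ comes from the lower stages. By tameness, $y^\xi\in\{0,\dots,p_j^2\}^{p_j^3}$. At positions not used by suspect blocks, the entries of $r$ lie between 0 and $\sum_{i<j}p_i^5\le\delta\sqrt{p_j}$. Lemma 11 therefore recovers $y^\xi$, and Lemma 5 selects the parts that contain counterfeits. All surviving targets then have weight 1, so the audit passes.

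For a fixed slot, this hypothesis holds at all its stages except with probability $\sum_j\sum_{i\ge j}3p_i^{-2}\le4p_1^{-2}$. Step 4 is then correct as well, since all targets in the slot's block of stage $J$ are tame. The expected number missed is thus at most
$$u\Big(\frac{40}{p_1}+\sum_je^{-p_j^3}+\frac4{p_1^2}\Big)<\frac u{20}.\qquad■$$

**Proof of Lemma 10** At most $q/u+u^2\le q/20$ non-zero sets are left out of the groups. Groups with more than $20u$ counterfeits contain at most $q/20$ sets in total. The other groups miss at most $q/20$ lone counterfeits in expectation. By bounded differences, they miss at most $q/10$, except with probability $e^{-q/(200u)}$. Since $u\le\sqrt q$, the error bound follows.

It remains to count the cost. Forming the groups takes $O(q)$ weighings and $O(qs)$ time. DISTINCT takes $O(u)$ weighings and $O(us+u^2)=O(us)$ time.

In EQUAL, the shared weighings number $176\cdot4096p^5(p+J-1)=O(u)$. The private sets and audits of stage $j$ take $O(u/p_j)$ weighings. Steps 2 and 4 take $O(u)$ weighings, since step 4 has $O(\log s/\log p)=O(1)$ repetitions.

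At stage $j$, a target has at most $s/p_j^{16}$ coins, and each is listed $O(p_j^5)$ times. All other work per target is polynomial in $p_j$, hence $O(s/p_j)$ when $\Gamma$ is large enough. Summing over $j$ gives $O(s)$ time per target. Steps 1, 2 and 4 satisfy the same bound. ■

**Finding all counterfeits.** Rehashing the coins after each call to LOCATE would cost $\Omega(n)$ per call. We therefore hash once and peel, as in expander-based recovery (Xu and Hassibi, 2007).

**Lemma 13** *Fix $c\ge1$. For $m\le n\le m^c$, Problem 2 can be solved with probability $1-O(m^{-3})$ using $O(m)$ weighings and $O(n)$ time.*

**Proof** Draw the maps of Lemma 6 with $t=m$, and assume the conclusion of (a) for the set of counterfeits. Divide the buckets of each map into *pieces* of at most $s=\lceil n/m\rceil$ coins, using at most $65m$ pieces per map. Weigh all pieces. Whenever a counterfeit is found, delete it from its 16 pieces, update their weights, and update the lists of non-zero pieces.

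Let $Y$ be the set of remaining counterfeits. We maintain a bound $q\ge|Y|$, starting from $q=m$. While $q\ge\sqrt m$, run LOCATE on the non-zero pieces of each map, padded to $q$ sets. Here $s\le q^{2c}$. Delete the counterfeits found after all 16 runs.

If $Y$ is non-empty, then for one of the maps more than half of $Y$ is lone. So at most $|Y|/2+q/4\le3q/4$ counterfeits remain, and we replace $q$ by $\lfloor3q/4\rfloor$. These runs take $O(m)$ weighings and $O(ms)=O(n)$ time in total. Their total error probability is $O(\log m)e^{-\Omega(m^{1/4})}$.

Finally, while some piece has non-zero weight, find a counterfeit in it by repeatedly keeping a half of non-zero weight. This takes $O(1+\log s)$ weighings and $O(s)$ time, and happens fewer than $\sqrt m$ times. When all pieces weigh 0, Lemma 6(a) shows that $Y$ is empty. ■

Theorem 3 follows from Lemmas 7 and 13.

## 5. Graph Finding Algorithm

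By Lemma 7 we may assume that $n\le m^5$. Let $t=\lceil\sqrt m\rceil$, so that $t\le n\le t^{10}$. We need a version of Lemma 13 in which no bound on the number of counterfeits is given.

**Lemma 14** *Among at most $n$ coins, an unknown number $k$ of counterfeits can be found with probability $1-O(t^{-3})$, using $O(t+k)$ weighings and $O(n(1+k/t))$ time.*

**Proof** For $T=t,2t,4t,\dots$, hash the coins afresh into $64T$ buckets and weigh them. Stop when fewer than $T/2$ buckets are non-zero. This happens with $T\le\max(t,4k)$, after $O(1+k/t)$ trials of time $O(n)$ each. By Lemma 6(b), the final $T$ is at least $k$ except with probability $e^{-\Omega(t)}$. Pad to $n$ coins and apply Lemma 13 with the bound $\min(T,n)$. ■

### 5.1. Algorithm Description

For a vertex set $A$, regard each $v\notin A$ as a coin whose weight is the total weight of its edges to $A$. A weighing is then a cross-additive query, with $|A|$ extra vertices to list. To *scan* $A$ is to find the weights of all these coins by Lemma 14. The number of counterfeits is at most the sum of the degrees in $A$.

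Draw independent uniformly random maps $h_1,\dots,h_{16}:[n]\to[B]$, where $B=64t$. For $x\ne h_i(v)$, let $\sigma(v,i,x)$ be the total weight of the edges not yet found between $v$ and the bucket $h_i^{-1}(x)$. Finding an edge changes at most 32 entries of this table.

**Procedure FIND-GRAPH**

1. Divide the buckets of each map into at most $65t$ pieces of at most $\lceil n/t\rceil$ vertices. Scan every piece, and add up the results to obtain $\sigma$.
2. Call $v$ *heavy* if $\sigma(v,1,x)\ne0$ for at least $t/2$ values of $x$. Scan $\{v\}$ for every heavy $v$. This finds all edges at heavy vertices. Update $\sigma$.
3. From now on, permanently *mark* $(v,i,x)$ whenever $\sigma(v,i,x)\ne0$. Say that $v$ *sees* $a$ if $(v,i,h_i(a))$ is marked for some $i$. Query every pair of vertices that see each other, once. If the pair is an edge, record it and update $\sigma$ and the marks. Stop when no such pair is left unqueried.

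To enumerate the pairs in step 3, keep $256B^2=O(m)$ lists indexed by $(i,x,i',y)$, and set the marks one at a time. When $(v,i,x)$ is marked, for each $i'$ append $v$ to the list $(i,x,i',h_{i'}(v))$ and read the list $(i',h_{i'}(v),i,x)$. The vertices read are exactly those of $h_i^{-1}(x)$ that already see $v$. Each pair is met $O(1)$ times, and the marks show in constant time whether it was met before.

### 5.2. Analysis

**Error bound.** A heavy vertex has degree at least $t/2$, so there are at most $4t$ of them. Hence there are $O(t)$ scans, and all succeed with probability $1-O(t^{-2})$.

Apply Lemma 6 to each of the at most $2m$ non-isolated vertices $v$, with $X$ its neighborhood. With probability $1-O(m^{-1/2})$, the conclusion of (a) holds at every vertex of degree at most $t$, and every vertex of larger degree is heavy. Assume that these events occur.

Let $G_0$ be the subgraph induced by the vertices of degree at most $t$. It does not depend on the maps, and it contains every edge left after step 2.

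Suppose that a non-empty set $F$ of edges is left at the end. Apply (a) to the $F$-neighborhood of each endpoint $v$. For more than half of its members $a$, some $\sigma(v,i,h_i(a))$ equals the weight of the edge $va$, so $v$ sees $a$. Thus more than $|F|$ of the $2|F|$ orientations $(v,a)$ of edges in $F$ have $v$ seeing $a$. The ends of some edge of $F$ therefore see each other. That edge was queried, a contradiction.

**Query and time complexity.** The $O(t)$ scans have $O(m)$ counterfeits in total. They use $O(t^2+m)=O(m)$ queries and $O(nt+nm/t)=O(nt)$ time. Listing the scanned set in each query adds $O(m\lceil n/t\rceil)=O(nt)$. Building and reading the table also takes $O(nt)$ time.

In step 3, a mark at $(v,i,x)$ implies that $v$ has a $G_0$-neighbor in $h_i^{-1}(x)$. So there are $O(m)$ marks. It remains to show that only $O(m)$ non-adjacent pairs are queried.

Consider the tuples $(a,a',b,b',i,i')$ in which $aa'$ and $bb'$ are edges of $G_0$, and $a,b$ are distinct and non-adjacent. There are $O(m^2)$ of them. Let $Z$ count those that satisfy
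$$h_i(a)=h_i(b')\quad\text{and}\quad h_{i'}(b)=h_{i'}(a').$$
The number of non-adjacent pairs queried is at most $Z$. The two equations are distinct and non-trivial, so they hold with probability $B^{-2}$. Hence $\mathrm EZ=O(m)$.

The four equations of two tuples hold together with probability $B^{-\rho}$, where $\rho$ is their rank. There are three cases.

- If $\rho=4$, the two events are independent.
- If $\rho=3$, the equations contain a cycle, possibly of length two, so the tuples share at least two vertices. Then both edges of the second tuple meet the first tuple, or one of them lies inside it. As $G_0$ has maximum degree at most $t$, there are $O(t^2+m)=O(m)$ choices for the second tuple.
- If $\rho=2$, all vertices of the second tuple occur in the first, which leaves $O(1)$ choices.

Therefore
$$\mathrm{Var}\,Z=O\big(m^2(mB^{-3}+B^{-2})\big)=O(m^{3/2}).$$
By Chebyshev's inequality, $Z\le\mathrm EZ+m$ with probability $1-O(m^{-1/2})$. With Lemma 7, this proves Theorem 2. ■

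**Proof of Corollary 4** Write $f(x)=a_0+\sum_ia_ix_i+\sum_{i<j}w_{ij}x_ix_j$, and identify $x$ with its set of ones. Since $w_{ij}=4\hat f(\{i,j\})$, the $w_{ij}$ define a graph with at most $m$ edges. Its cross-additive query $(A,A')$ equals $f(A\cup A')-f(A)-f(A')+f(\emptyset)$, so Theorem 2 finds it.

For the at most $2m$ non-isolated vertices, find $a_i=f(\{i\})-f(\emptyset)$ directly. For isolated vertices, $a_i=-2\hat f(\{i\})$, and on sets $S$ of such vertices $f(S)-f(\emptyset)$ is a weighing of the $a_i$. Theorem 3 finds them. The Fourier coefficients then follow in $O(n+m)$ time.

For the lower bound, the additive query function of a graph with $\lfloor(m-1)/3\rfloor$ edges is 2-bounded and has at most $m$ non-zero Fourier coefficients. Apply Theorem 1. ■

## Appendix A. Proofs of Lemmas 6 and 7

**Proof of Lemma 6** (a) Fix $Y$ of size $k$ and one map. Expose $v$ and then the elements of $Y$. Each element lands in an occupied bucket with conditional probability at most $k/(64t)$. If at least half of $Y$ share their buckets, this happens at least $k/4$ times, which has probability at most $2^k(k/64t)^{k/4}$. The probability that all 16 maps fail for some $Y$ is at most
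$$\sum_{k=1}^t\Big(\frac{et}k\Big)^k\Big(\frac k{4t}\Big)^{4k}\le t^{-3}\sum_{k\ge1}k^3\Big(\frac e{256}\Big)^k\le t^{-3}.$$

(b) Expose $v$ and all but $t$ elements of $X$. Let $Z$ be the current number of non-zero buckets other than $h_1(v)$. Each further element changes $Z$ by at most 1, so we are done if $Z\ge2t$ now.

Otherwise $Z<3t$ throughout. Each remaining element then fails to increase $Z$ with conditional probability at most $3/64$. By Chernoff's bound with $\mu=t/8$, fewer than $t/4$ fail, except with probability $e^{-t/24}$. In that case $Z\ge3t/4-t/4=t/2$ at the end. ■

**Proof of Lemma 7** Let $n>m^5$. Call the counterfeits, or the non-isolated vertices, *active*. There are at most $2m$ of them. Divide all elements at random into $m^4$ nearly equal parts. With probability at least $1-2m^{-2}$, no part has two active elements.

Treat the parts as single coins or vertices, and run the given algorithm. With probability at least $1-\eta$, this first phase gives the active parts and the exact number $m'$ of counterfeits or edges.

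In each later phase, divide every active part into $m^3$ nearly equal parts, pad with empty parts to $2m^4\le m^5$, and run the algorithm again. Accept the run if it reports exactly $m'$ distinct counterfeits or edges and a direct query confirms each of them. An accepted run is correct. Repeat the phase until a run is accepted, and stop after the phase whose parts have at most one element.

Let $s_i$ be the bound on the part sizes in phase $i$, so that $s_1=\lceil n/m^4\rceil$ and $s_{i+1}=\lceil s_i/m^3\rceil$. There are $L=O(\log n/\log m)$ phases, and $\sum_is_i=O(n/m^4)$. A run in phase $i$ takes $O(m)$ queries and $O(s_im^4\tau)$ time.

The number $N_i$ of rejected runs in phase $i$ has mean at most $2\eta$. By Markov's inequality, $\sum_iN_i\le L$ and $\sum_iN_is_i\le\sum_is_i$, except with probability $4\eta$. The stated bounds follow. ■

## Appendix B. Proof of Lemma 11

Put $g=P^3$ and $\ell=1024g$. Let $M'$ be the $\pm1$ matrix with entries $2M_{ik}-1$. For $z\in\mathbb R^g$, define
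$$\Phi(z)=\min_{T\subseteq[\ell],\ |T|\le\delta\ell}\big(\|(M'z)_{[\ell]\setminus T}\|_1-\|(M'z)_T\|_1\big).$$
We first show that, with probability at least $1-e^{-g}$,
$$\Phi(z)\ge\ell\|z\|_2/4\quad\text{for all }z.\tag{1}$$

Fix a unit vector $z$. Each entry of $M'z$ has second moment 1 and fourth moment at most 3. By Hölder's inequality, $\ell/\sqrt3\le\mathrm E\|M'z\|_1\le\ell$. Also $\|(M'z)_T\|_1\le\sqrt{\delta\ell}\,\|M'z\|_2$ for every admissible $T$. Hence
$$\mathrm E\Phi(z)\ge(1/\sqrt3-2\sqrt\delta)\ell\ge\ell/2.$$
Changing $M'_{ik}$ changes $\Phi(z)$ and $\|M'z\|_1$ by at most $2|z_k|$. By bounded differences, $\Phi(z)\ge3\ell/8$ and $\|M'z\|_1\le9\ell/8$, except with probability $2e^{-\ell/128}=2e^{-8g}$.

The unit sphere has a $\frac1{10}$-net of at most $21^g$ points. Both bounds hold on the whole net with probability at least $1-e^{-g}$. Approximating by net points then gives $\|M'z\|_1\le\frac{10}9\cdot\frac{9\ell}8=\frac{5\ell}4$ on the sphere. Consequently $\Phi(z)\ge\frac{3\ell}8-\frac1{10}\cdot\frac{5\ell}4=\frac\ell4$ on the sphere, which proves (1).

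To decode, replace each entry of $My+r$ by the nearest integer in $[0,P^5]$, found by comparisons. This at most doubles each error, since the entries of $My$ are such integers. The entries of $Dy$ at the points with first coordinate 0 add up to $\sum_ky_k$. We can therefore form an integer vector $b=M'y+r'$ with $|r'_i|\le4|r_i|$ for all $i$.

Find $\tilde y\in\mathbb R^g$ minimizing $\|b-M'\tilde y\|_1$ by linear programming, and put $z=\tilde y-y$. Let $T$ be the set of positions where $|r_i|>\delta\sqrt P$. From $\|r'-M'z\|_1\le\|r'\|_1$ and the triangle inequality,
$$\Phi(z)\le2\|r'_{[\ell]\setminus T}\|_1\le8\delta\ell\sqrt P .$$
By (1), $\|z\|_2\le32\delta\sqrt P$. So rounding $\tilde y$ gives a vector $y'$ that differs from $y$ in at most $4\|z\|_2^2<P/4$ coordinates.

We now know $D(y-y')$. Each column of $D$ has $P$ ones, and two columns share at most two of them. For each $k$, therefore, more than half of the $P$ entries of $D(y-y')$ in the rows containing $k$ equal $y_k-y'_k$. Taking majorities recovers $y$. ■
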